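# Online Make-to-Order Joint Replenishment: A Nearly Optimal Randomized Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online make-to-order joint replenishment problem (JRP), in which each demand reveals an arbitrary nondecreasing delay penalty function when it arrives. Buchbinder, Kimbrel, Levi, Makarychev and Sviridenko gave a deterministic 3-competitive algorithm for it, and no deterministic algorithm has a ratio below 2.754.

We give a randomized algorithm that is 2.1-competitive against an oblivious adversary. We also prove that, when the number of item types is unrestricted, no randomized algorithm has a ratio below 2. This determines the optimal randomized ratio to within five percent. The analysis uses the dual program of Buchbinder et al., with random budgets that need only be feasible in expectation.

## 1 Introduction

A producer who holds no finished goods saves setup costs by letting demands accumulate, and pays for the resulting delays. When several products share a setup, each order raises a second question: which products that could still wait should join it? Competitive analysis asks how well these decisions can be made with no forecast of demand. We show that randomization helps considerably, and we nearly determine by how much.

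**The joint replenishment model.** There are $N$ item types. An order costs a joint fee $K_0$ plus a fee $K_i$ for each type $i$ that it contains, and it serves all waiting demands of those types. Each demand pays a penalty that is nondecreasing in its service time. The objective is the sum of fees and penalties. Offline, the problem has a primal-dual 2-approximation [7] and a 1.791-approximation by LP rounding [2].

In the online problem, a demand and its entire penalty function become known on arrival. The case of one item type is the TCP acknowledgment problem. Its optimal ratio is 2 for deterministic algorithms [5] and $e/(e-1)$ for randomized ones [6, 10]; see [3] for a primal-dual treatment.

For the general problem, Buchbinder, Kimbrel, Levi, Makarychev and Sviridenko [4] obtained a deterministic ratio of 3 and a deterministic lower bound of 2.64. Bienkowski et al. [2] raised the lower bound to 2.754. They also showed that the deterministic ratio is exactly 2 when demands have only deadlines. Recent papers still quote the upper bound of 3 [1, 9]. For randomized algorithms, we know of no published upper bound below 3 and no published lower bound above $e/(e-1)$.

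### 1.1 Our results and techniques

Our main result, Theorem 3.1, is a randomized algorithm whose expected cost on every fixed input is at most 2.1 times the optimum. It allows any number of types, any item fees and any nondecreasing penalties, including hard deadlines. As usual in competitive analysis, computation is unrestricted. The algorithm solves one-dimensional differential equations over the reals, and we make no claim about its running time.

Theorem 4.1 gives a lower bound that tends to 2 as the number of types grows. We leave the gap between 2 and 2.1 open.

From [4] we take the dual program, the use of a continuous algorithmic time, and the view of a premature purchase as a loan against future delay. Each type gets a deadline by the balancing rule of [5], and types are bought in deadline order, as in the deadline algorithm of [2]. We add two mechanisms.

The first is a *lottery* for the time of the next order. It draws this time within a block of upcoming deadlines. The part of the block before the drawn time is bought now, and the rest is bought at the drawn time. The distribution is chosen so that the expected unpaid balance has the same bound whenever the plan is interrupted. Every order starts a new lottery, so new demands enter the plan at the first opportunity.

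The second is an *alarm*, which interrupts the plan when new demands become urgent. It adapts the randomized single-item rule of [6, 3]. Its rate is averaged over all outcomes of the lottery, which makes the two mechanisms independent. In the analysis, executions in which the alarm has already rung give up dual budget to those in which it has not. A single execution may therefore violate the dual constraints, but the average satisfies them.

## 2 Preliminaries

Write $C(I)=K_0+\sum_{i\in I}K_i$, where $K_i\ge0$. If $K_0=0$, the problem splits into single-item problems. We therefore assume $K_0>0$ and scale so that $K_0=1$.

The input is a finite set of demands, fixed before the algorithm makes its random choices. A demand $d$ has a type $i(d)$, an arrival period $t_d$, and increments $\Delta(d,t)\in[0,\infty]$ for $t\ge t_d$. It pays $\Delta(d,t)$ if it is still unserved after the orders of period $t$. Orders may be placed in any period, including after the last arrival. A demand that is never served pays all its increments. Let OPT be the optimal offline cost.

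We may assume that all increments are finite. To see this, replace each infinite increment of $d$ by $1+K_{i(d)}$, which does not increase OPT. Simulate the algorithm on the modified input. Whenever it is about to pay a replaced increment, serve $d$ by a separate order of the same cost.

**The dual program.** The dual of the relaxation in [4] maximizes $\sum_{d,t}y(d,t)$ over $y\ge0$ subject to

$$y(d,t)\le\Delta(d,t)\qquad\text{for all } d \text{ and } t\ge t_d, \tag{2.1}$$

$$\sum_{d:\ t_d\le t,\ i(d)\in I}\ \sum_{t'\ge t}y(d,t')\le C(I)\qquad\text{for all } t \text{ and } I. \tag{2.2}$$

Every feasible $y$ has value at most OPT. Indeed, in any solution, (2.1) bounds the variables of a demand before its service by its penalty. For each order, (2.2) bounds the remaining variables of the demands it serves by its cost.

**Algorithmic time.** For each pair $(d,t)$ take a half-open interval of length $\Delta(d,t)$. Lay these intervals end to end from 0, period by period, and within a period in order of arrival. We call their points *units*. Each unit belongs to one demand. We write $|E|$ for the length of a set $E$ of units.

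From now on, *time* means position on this axis. A demand arrives at the left end of the stretch of its arrival period. It is *pending* from then until it is served, and it pays the length of those of its units that pass meanwhile. An order at time $u$ is executed in the period whose stretch contains $u$. The real cost is then at most the cost measured on the axis.

The algorithm does not know the coordinates of future units. It does know the lengths and relative order of the intervals of all demands that have arrived, and it uses nothing else.

**Deadlines and live units.** At any moment, consider all units, past and future, of the pending demands of type $i$. The *deadline* of $i$ is the least $\delta\ge0$ such that those lying before $\delta$ have length $K_i$. It is $\infty$ if no demand of type $i$ is pending, or if this length is not reached within finitely many periods. The units of the pending demands that lie before the deadline are *active*.

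A unit is *live* if it is active or if its demand has not yet arrived. Until a type is ordered, arrivals can only move its deadline earlier. Hence:

* a unit that stops being live never becomes live again;
* the active units of type $i$ have length at most $K_i$, with equality if the deadline is finite.

Suppose that a type with a finite deadline is ordered at time $b$. Its *prepayment* is the length of its active units after $b$, measured just before the order. The rest of $K_i$ equals the delay already paid on its active units.

## 3 The Online Algorithm

Consider first many cheap types, each with one demand that has a hard deadline. Lay them out in deadline order, with lengths equal to their fees. To achieve ratio $\rho$ in the long run, we can afford one joint fee per length $1/(\rho-1)$. However, if every order buys this far ahead, new demands can make the whole advance purchase useless.

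We instead cut the types into blocks of length $1/(\rho-1)$ and place one order at a random position in each block. That order buys the rest of its own block and the next block up to the next random position. At any fixed moment, only about half a block has been bought in advance on average.

In general, a type accumulates delay long before its deadline. Buying it early then saves only part of that delay, and the saving depends on the random position. This is why the distribution of the position is defined by a differential equation solved backwards in time. New demands may also become urgent before the planned order, and the alarm handles these.

We use the constants and the function

$$\rho=\frac{21}{10},\qquad \alpha=\frac1\rho,\qquad \eta=e^\alpha-1,\qquad B=\frac1{(\rho-1)\eta},\qquad X(v)=\alpha B e^{\alpha(1-v)}.$$

The constant $B\approx1.49$ is the price of starting a new plan. It covers the joint fee and the expected advance purchase.

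### 3.1 Algorithm Description

The algorithm works in *rounds*. The *starting state* of a round consists of its starting time $\tau$ and the demands pending before its first purchase. Renumber the types whose deadlines in this state are finite as $1,\dots,n$, with deadlines $\delta_1\le\dots\le\delta_n$. Let $A_i$ be the set of active units of type $i$ after $\tau$. The values $\delta_i$ and the sets $A_i$ always refer to the starting state. The sets $A_i$ are disjoint, and each is a finite, possibly empty, union of intervals.

**The lottery.** The following lemma supplies the distribution of the planned order.

**Lemma 3.1.** *There are $p_1,\dots,p_n\in[0,1]$ and a continuous nondecreasing function $F:\mathbb R\to[0,1]$ with the following properties. We have $F(\tau)=0$, and $F$ is constant on every interval disjoint from $\bigcup_iA_i$. In the interior of $A_i$,*

$$X(F(u))\,F'(u)=p_i\,q(u),\qquad\text{where } q(u)=1-F(\delta_i)+F(u)\in[0,1]. \tag{3.1}$$

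*Moreover, $p_i=1$ whenever $F(\delta_i)<1$.*

*Proof.* For $\lambda\in[0,n+1]$ put $p_i=\min\{1,\max\{0,\lambda-i+1\}\}$. To the right of all the sets $A_i$, give $F$ the value $\min\{1,n+1-\lambda\}$. Now move leftwards. Keep $F$ constant outside these sets, and on $A_i$ solve

$$F'(u)=p_i\,\frac{\max\{0,\,1-F(\delta_i)+F(u)\}}{X(F(u))}.$$

Since $A_i$ lies before $\delta_i$, the value $F(\delta_i)$ is known when it is needed. The right side is bounded and Lipschitz in the region $F(u)\le F(\delta_i)\le1$. There are finitely many intervals, so the solution exists and depends continuously on $\lambda$.

For $\lambda=0$ we get $F(\tau)=1$, and for $\lambda=n+1$ we get $F(\tau)\le0$. Take the least $\lambda$ with $F(\tau)=0$. Then $0\le F\le1$, and (3.1) follows.

If $p_i<1$, then $\lambda<i$. In that case the terminal value is 1 and $p_j=0$ for all $j>i$. The sets $A_j$ with $j\le i$ lie before $\delta_i$, so $F(\delta_i)=1$. ∎

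Draw $\xi$ uniformly from $(0,1)$. The *planned time* is $\theta=\min\{u:F(u)\ge\xi\}$, or $\infty$ if there is no such $u$. Thus $\Pr[\theta\le u]=F(u)$, and $F(\theta)=\xi$ when $\theta$ is finite.

Independently, *select* each type $i\le n$ with probability $p_i$. The *opening purchase*, made at time $\tau$, consists of the types with $\delta_i<\theta$. By the last claim of Lemma 3.1, all of these are selected.

**The alarm.** The *quiet run* for a value of $\theta$ is the execution that makes the opening purchase and orders nothing afterwards, while demands continue to arrive. Consider a unit $u\in(\tau,\theta)$ whose demand is pending at time $u$ in this run. We call $u$ *regular* if it is live at time $u$, and *overdue* otherwise.

Every such unit is live just after the opening purchase: either its demand has not yet arrived, or its type has deadline at least $\theta$. So an overdue unit $u$ stops being live at some arrival time $\kappa(u)\in(\tau,u]$. The classification and $\kappa$ both depend on $\theta$.

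Define a continuous function $S$ by $S(\tau)=1$ and

$$-B\,(1-F(u))\,S'(u)=\mathbb E_\theta\Big[\mathbf 1\{u\text{ is overdue}\}\,\big(\rho S(\kappa(u))-S(u)\big)\Big] \tag{3.2}$$

as long as $S(u)>0$ and $F(u)<1$. From then on, keep $S$ constant.

Overdue units satisfy $u<\theta$, and $\Pr[\theta>u]=1-F(u)$. So on the stretch of one period, dividing (3.2) by $1-F(u)$ gives a linear equation with bounded coefficients. The values $S(\kappa(u))$ are known at the left end of that stretch. By induction over the periods, $S$ is well defined, Lipschitz and nonincreasing.

The *alarm time* $\sigma$ is the first time at which $S$ falls to an independent uniform number in $(0,1)$, or $\infty$ if this never happens. Thus $\Pr[\sigma>u]=S(u)$.

The function $S$ depends only on the starting state and the input. Given the starting state, $\sigma$ is therefore independent of $\xi$ and of the selections. The algorithm can compute $S$ online by following the quiet runs of the at most $n+1$ possible opening purchases.

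> **Replenishment algorithm.** Round 0 starts at time $-1$, with nothing pending and with no order. In each round, using fresh randomness:
>
> 1. Compute $F$ and $p_1,\dots,p_n$. Draw $\theta$, the selections and the alarm threshold.
> 2. Buy all types with $\delta_i<\theta$ (the opening purchase).
> 3. Wait until time $\min\{\theta,\sigma\}$, possibly forever.
> 4. If $\theta<\sigma$, buy all selected types with $\delta_i\ge\theta$ (the *closing purchase*).
> 5. Start the next round at the current time.
>
> The closing purchase of a round, if any, and the opening purchase of the next round form one order, with one joint fee.

Neither $\theta$ nor $\sigma$ has an atom at a finite time. We ignore ties of probability zero and sets of units of length zero. Values of $F$ and $S$ at $\infty$ are limits.

### 3.2 Analysis

Each round places *charges* on units. A charge is a density with respect to length, and there are three kinds.

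* **(C1)** Each regular unit $u<\sigma$ receives 1.
* **(C2)** Each overdue unit $u<\sigma$ receives $S(\kappa(u))/S(u)$.
* **(C3)** Suppose that the round buys type $i$ at time $b\in\{\tau,\theta\}$. Let $A_i'$ be its set of active units after $b$, just before the purchase, and let $r=|A_i\cap(b,\sigma)|$. Then:
  * **(a)** each unit of $A_i\cap(b,\sigma)$ receives $1-\alpha$;
  * **(b)** each unit in the earliest part of $A'_i$ of length $\min\{r,|A_i'|\}$ receives $\alpha$.

Rule (C3) uses $\sigma$ even if the round ends earlier, at $\theta$. This is legitimate because charges appear only in the analysis. A round buys each type at most once. Its (C3) charges therefore total at most 1 on any unit, and they fall only on units of demands served by the purchase in question.

The prepayment in (C3) is $|A_i'|$, and

$$|A_i'|\le|A_i\cap(b,\infty)|. \tag{3.3}$$

Indeed, if $A'_i$ is nonempty, then all units before $b$ that were active at the start of the round are still active. The total active length is $K_i$ at both moments.

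Let $y(d,t)$ be the expected total charge, over all rounds, on the interval of $(d,t)$. We first prove that $y$ is feasible, and then bound the delay and ordering costs. We do not assume that the number of rounds is finite; this will follow at the end.

For a given round and a unit $u$, let $Z(u)$ be the sum of three terms:

* the (C1) or (C2) charge of the round at $u$;
* the (C3) charge of its closing purchase at $u$;
* the indicator that the next round starts before $u$, with $u$ live in its starting state.

**Lemma 3.2.** *Fix the starting state and $\theta$. Let $\tau\le s<\theta$ with $S(s)>0$. If $u>s$ is live at time $s$ in the quiet run, then $\mathbb E[Z(u)\mid\sigma>s]\le1$. Here $s=\tau$ refers to the moment just after the opening purchase.*

*Proof.* If $u>\theta$, the first term is zero. The second can be positive only if the demand of $u$ is served, and then the third is zero. So $Z(u)\le1$.

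If $u<\theta$, the second term is zero, and $u$ is regular or overdue. For a regular unit, the first term requires $\sigma>u$ and the third requires $\sigma<u$. Again $Z(u)\le1$.

For an overdue unit we have $\kappa(u)>s$. The first term has conditional expectation at most $S(\kappa(u))/S(s)$. The third requires $\sigma<\kappa(u)$, which has conditional probability $1-S(\kappa(u))/S(s)$. ∎

**Lemma 3.3.** *Fix the starting state of a round. The expected charge from this round and all later rounds is at most 1 on each unit after $\tau$ that is live in this state, and is zero elsewhere. In particular, $y$ satisfies (2.1).*

*Proof.* We prove the bound for $k$ consecutive rounds by induction on $k$, and then let $k\to\infty$. The case $k=0$ is trivial. No unit before $\tau$ is charged, so let $u>\tau$. By the induction hypothesis, the expected charge at $u$ is at most $\mathbb E Z(u)$ plus the expected (C3) charge of the opening purchase at $u$.

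If $u$ is not live in the starting state, both quantities are zero. Otherwise, condition on $\theta$. If the opening purchase serves the demand of $u$, it charges $u$ at most 1, and $Z(u)=0$. If it does not, it charges nothing to $u$, and Lemma 3.2 applies with $s=\tau$.

Applying the bound to round 0 gives (2.1). ∎

**Lemma 3.4.** *The vector $y$ satisfies (2.2).*

*Proof.* Fix a period $t$ and a set of types $I$. Let $s$ be the left end of the stretch of $t$. Let $D$ consist of the units after $s$ whose demands have types in $I$ and arrive by time $s$. It suffices to bound the expected charge on $D$ by $C(I)$.

A round is *running at $s$* if $\tau<s<\min\{\theta,\sigma\}$. At most one round is running at $s$, and every round that starts after $s$ is preceded by such a round. To each round with $\tau<s$ we assign its own charges on $D$. If it is running at $s$, we also assign to it the charges on $D$ of all later rounds. This assigns every charge on $D$.

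Condition on the starting state of a round with $\tau<s$, and put $f=F(s)$. The round is running at $s$ with probability $P=S(s)(1-f)$. We show that its expected assigned charge is at most $P\cdot C(I)$. Taking expectations and summing over the rounds then proves the lemma.

Split the assigned charge into three parts:

1. the round's (C2) charges on units with $\kappa(u)\le s$;
2. its (C3a) charges, together with the (C3b) charges of its purchases made before $s$;
3. everything else.

*Part 3.* This part is zero unless the round is running at $s$. It falls only on units of $D$ that are live at time $s$. For the round's own charges this holds because liveness is never regained, and for later rounds it follows from Lemma 3.3.

Given $\theta>s$, these units form a fixed set. They are all active at time $s$, so their length is at most $\sum_{i\in I}K_i$. Given also $\sigma>s$, Lemmas 3.3 and 3.2 bound the expected charge on each of them by $\mathbb E[Z(u)\mid\sigma>s]\le1$. Part 3 thus contributes at most $P\sum_{i\in I}K_i$.

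It remains to show that Parts 1 and 2 together contribute at most $P$. If $S(s)=0$, both vanish. Assume that $S(s)>0$, and for $\theta>s$ put $z=S(\theta)/S(s)\in[0,1]$.

*Part 1.* At a unit $u>s$ with $S(u)>0$, the expected charge is at most

$$\mathbb E_\theta\big[\mathbf 1\{u\text{ is overdue},\ \kappa(u)\le s\}\,S(\kappa(u))\big].$$

When $\kappa(u)\le s$ we have $S(\kappa(u))\ge S(s)$, and so

$$\rho S(\kappa(u))-S(u)\ge S(\kappa(u))\Big(\rho-\frac{S(u)}{S(s)}\Big).$$

All other contributions to the right side of (3.2) are nonnegative. Hence Part 1 contributes at most

$$\int_s^\infty\frac{-B(1-F(u))S'(u)}{\rho-S(u)/S(s)}\,du
= B\,S(s)\;\mathbb E\Big[\mathbf 1\{\theta>s\}\ln\frac{1-\alpha z}{1-\alpha}\Big]. \tag{3.4}$$

For the equality, write $1-F(u)=\Pr[\theta>u]$ and integrate from $s$ to $\theta$ inside the expectation.

*Part 2.* Consider a purchase of type $i$ at a time $b<s$. We claim that its (C3b) charge covers length at most $|A_i\cap(s,\sigma)|$ after $s$. This is clear if $A_i'$ has no unit after $s$. Otherwise $A'_i$ contains $A_i\cap(b,s)$. Since the charge is placed as early as possible, the length charged after $s$ is at most

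$$\max\{0,\ r-|A_i\cap(b,s)|\}=|A_i\cap(s,\sigma)|.$$

We may therefore bound Part 2 by giving each $u\in A_i\cap(s,\sigma)$ weight 1 if the round buys $i$ before $s$, and weight $1-\alpha$ if it buys $i$ in $(s,u)$. Given $\sigma>u$, these events have probabilities $p_i(1-F(\delta_i)+f)$ and $p_i(F(u)-f)$. The expected weight of $u$ is

$$S(u)\,p_i\big(q(u)-\alpha(F(u)-f)\big)\le S(u)\,p_i\,q(u)\big(1-\alpha(F(u)-f)\big),$$

because $q(u)\le1$. By (3.1), Part 2 contributes at most

$$S(s)\;\mathbb E\big[\mathbf 1\{\theta>s\}\,z\,X(\xi)\,(1-\alpha(\xi-f))\big]. \tag{3.5}$$

*Combining Parts 1 and 2.* If $f=1$, both (3.4) and (3.5) are zero. Otherwise, conditional on $\theta>s$, we can write $\xi=f+(1-f)v$ with $v$ uniform in $(0,1)$. Put $g=e^{\alpha\max\{0,1-2v\}}$. Using $1-x\le e^{-x}$,

$$X(\xi)\,(1-\alpha(\xi-f))\le\alpha B e^{\alpha(1-f)(1-2v)}\le\alpha Bg.$$

The inequality $\ln x\le x-1$ at $x=(1-\alpha z)g$ gives

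$$\ln(1-\alpha z)+\alpha zg\le g-1-\ln g.$$

So the sum of (3.4) and (3.5) is at most

$$PB\Big(-\ln(1-\alpha)+\int_0^1(g-1-\ln g)\,dv\Big)
=PB\Big(\ln\frac{21}{11}+\frac12\Big(\rho\eta-1-\frac\alpha2\Big)\Big).$$

Since $1/B=(\rho-1)\eta$, this is at most $P$ provided that

$$\ln\frac{21}{11}-\frac{13}{21}\le\frac{\eta}{20}.$$

The left side is less than $0.647-0.619=0.028$. The right side exceeds $0.029$, because $\eta>\alpha+\alpha^2/2>0.58$. ∎

We turn to the cost. The *regular delay* and *overdue delay* of a round are the lengths of its regular and overdue units before $\sigma$. Their sum is the delay paid during the round. Let $Y_1,Y_2,Y_3$ be the round's total charges of kinds (C1), (C2), (C3). The regular delay equals $Y_1$. The next two lemmas are conditional on the starting state.

**Lemma 3.5.** *In every round,*

$$\mathbb E[\text{overdue delay}]+B\Pr[\sigma<\theta]=\rho\,\mathbb EY_2.$$

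*Proof.* By the independence of $\theta$ and $\sigma$,

$$\mathbb E[\text{overdue delay}]=\int S(u)\Pr[u\text{ is overdue}]\,du,\qquad
\Pr[\sigma<\theta]=\int-(1-F(u))S'(u)\,du,$$

$$\mathbb EY_2=\int\mathbb E_\theta\big[\mathbf 1\{u\text{ is overdue}\}\,S(\kappa(u))\big]\,du.$$

All three integrals are over the times $u>\tau$ with $S(u)>0$ and $F(u)<1$. Integrating (3.2) over these times proves the claim. ∎

**Lemma 3.6.** *In every round,*

$$1+\mathbb E[\text{prepayments}]+B\Pr[\theta<\sigma]\le B+\rho\,\mathbb EY_3.$$

*Proof.* We prove the bound conditional on $\sigma$. Put $x=F(\sigma)$, which is the conditional probability that $\theta<\sigma$.

For a purchase of type $i$, the prepayment minus $\rho$ times its (C3) charge is

$$|A_i'|-\min\{r,|A'_i|\}-(\rho-1)r\le|A_i\cap(\sigma,\infty)|-(\rho-1)r,$$

by (3.3).

A unit $u\in A_i$ with $u<\sigma$ is counted in $r$ exactly when $i$ is selected and either $\theta>\delta_i$ or $\theta<u$. This has probability $p_iq(u)$.

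A unit $u\in A_i$ with $u>\sigma$ is counted in the term $|A_i\cap(\sigma,\infty)|$ exactly when the round buys $i$. This has probability

$$p_i(1-F(\delta_i)+x)=p_i\big(q(u)-F(u)+x\big)\le p_i\,q(u)\,(1-F(u)+x).$$

Sum over the types, apply (3.1), and substitute $v=F(u)$. We obtain

$$1+Bx+\mathbb E[\text{prepayments}-\rho Y_3\mid\sigma]\le\Phi(x),$$

where

$$\Phi(x)=1+Bx+\int_x^1(1-v+x)X(v)\,dv-(\rho-1)\int_0^xX(v)\,dv.$$

Since $\int_x^1X(v)\,dv=\rho X(x)-B$, we have $\Phi'(x)=B-\rho X(x)+\int_x^1X(v)\,dv=0$. Hence $\Phi(x)=\Phi(1)=1+B-(\rho-1)B\eta=B$. ∎

**Theorem 3.1.** *The algorithm is 2.1-competitive against an oblivious adversary: on every fixed input, its expected cost is at most $2.1\cdot\mathrm{OPT}$.*

*Proof.* Let $c_j$ be the sum of the joint fee at the start of round $j$, its prepayments, its overdue delay, and twice its regular delay. Let $Y^{(j)}$ be its total charge. Both are zero if the round does not occur.

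The part of an item fee that is not prepaid equals delay paid on live units of the demands that the purchase serves. This is regular delay, and each demand is served only once. So the algorithm's cost is at most $\sum_jc_j$.

Let $\pi_j$ be the probability that round $j$ occurs. Lemmas 3.5 and 3.6, together with $\rho\ge2$, give

$$\mathbb Ec_j+B\pi_{j+1}\le B\pi_j+\rho\,\mathbb EY^{(j)}\qquad(j\ge1).$$

Round 0 has no joint fee, no purchases and $\theta=\infty$. For it, Lemma 3.5 gives $\mathbb Ec_0+B\pi_1\le\rho\,\mathbb EY^{(0)}$.

Sum these inequalities up to round $k$ and let $k\to\infty$. Since $y$ is feasible by Lemmas 3.3 and 3.4,

$$\mathbb E\sum_jc_j\le\rho\sum_{d,t}y(d,t)\le\rho\cdot\mathrm{OPT}.$$

Every round after round 0 has $c_j\ge1$. So the number of rounds is finite almost surely, and the algorithm is defined on the whole input. ∎

In particular, every demand whose penalty tends to infinity is served almost surely. A known final period by which all demands must be served can be encoded by infinite increments. If such a period is announced only when it is reached, one last order adds at most the constant $C(\{1,\dots,N\})$ to the bound.

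## 4 Lower Bound

We concatenate phases on shrinking time scales, each with one demand per type, as in the deterministic lower bounds of [4, 2]. Each phase stops at a random step, and we apply Yao's principle [11]. Random phase lengths are also used in [8] for aggregation on a line. The new ingredient is the stopping distribution.

**Lemma 4.1.** *There is a positive nonincreasing function $h$ on $[0,\infty)$ such that*

$$h(u)=\frac1{1+u}\quad(0\le u\le1),\qquad 2h(u)\ge\int_{u-1}^uh\quad(u\ge1),\qquad\int_0^\infty h=1.$$

*Proof.* Define $h$ on $[0,1]$ as stated. On $(1,\infty)$, let $h$ be the continuous solution of $2h'(u)=h(u)-h(u-1)$ with $h(1+)=\frac12\ln2$, constructed one interval of length 1 at a time. Then

$$2h(u)=\int_{u-1}^uh\qquad(u>1). \tag{4.1}$$

At $u=1$ the required inequality reads $1\ge\ln2$. By (4.1), $h$ cannot have a first zero, so it is positive.

Suppose that $h$ is nonincreasing on $[0,a]$ for some $a\ge1$. Then (4.1) gives $h(a+)\le\frac12h((a-1)+)$, so $h'<0$ just to the right of $a$. Also $h(a+)\le h(a)$. Monotonicity therefore extends beyond $a$. Since $h$ is left-continuous, it is nonincreasing everywhere.

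It follows that $h(u)\le h(u-1)/2$ for $u>1$, so $h$ is integrable. Integrating (4.1) over $u>1$ gives $\int_1^\infty h=\int_0^1vh(v)\,dv$. Thus $\int_0^\infty h=\int_0^1(1+v)h(v)\,dv=1$. ∎

**Theorem 4.1.** *For every $c<2$ there are a number of types $N$ and ordering costs for which no randomized online algorithm is $c$-competitive against an oblivious adversary, with general nondecreasing penalties. This holds even if an additive constant depending on $N$ and the ordering costs is allowed.*

*Proof.* Put $H(u)=\int_u^\infty h$. Since $h$ is nonincreasing,

$$H(b)\ge H(a)-h(a)(b-a)\qquad\text{for all }a,b\ge0. \tag{4.2}$$

Take a positive integer $n$, and let $\varepsilon=1/n$, $N=n^2$ and $M=n+N$. The joint fee is 1, and every item fee is $\varepsilon$.

*The input.* There are $m$ phases. Phase $r$ has step length $\Lambda_r=(2M)^{m-r}$. If it begins in period $t_0$, its *step $k$* is the period $t_0+k\Lambda_r$.

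One demand of each type arrives at step 0. The demand of type $j$ must be served by step $n+j-1$. The demand of type 1 also has increment $\varepsilon$ at each of the steps $0,\dots,n-1$. There are no other penalties.

The phase ends with a random step $k^*\in\{0,\dots,M-1\}$, where $\Pr[k^*\ge k]=h(k\varepsilon)$ for $k<M$. These choices are independent across phases. The next phase begins in the following period.

*The offline cost.* If $k^*<n$, order nothing in the phase. Otherwise order types $1,\dots,k^*-n+1$ at step 0. In both cases the phase costs $(k^*+1)\varepsilon$. The expectation of this is $\varepsilon\sum_{k<M}h(k\varepsilon)\le1+\varepsilon$.

In the period after the last phase, order every type. The phases after phase $r$ occupy at most $M\sum_{r'>r}\Lambda_{r'}<\Lambda_r$ periods. So this final order comes no later than step $k^*+1$ of phase $r$, and the leftover demands of that phase pay nothing more. Therefore

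$$\mathbb E\,\mathrm{OPT}\le m(1+\varepsilon)+1+n. \tag{4.3}$$

*The online cost.* Fix a deterministic algorithm that meets all deadlines. Fix a phase, and condition on the earlier phases. Consider the run in which $k^*=M-1$. Give an order in this run the *position* $k\varepsilon$, where $k$ is the first step at or after it. The same order is placed whenever $k^*\ge k$, which has probability $h(k\varepsilon)$.

Number the orders of the phase $1,\dots,J$, stopping once all types have been ordered. Let $u_j$ be 1 plus the total item fees of the first $j$ orders. The first order has some position $z\le1$, because of the deadline of type 1. Before that order, type 1 pays expected delay $\sum_{k\varepsilon<z}\varepsilon h(k\varepsilon)\ge\int_0^zh$.

After order $j<J$, at most $(u_j-1)/\varepsilon$ types have been ordered. Some type of index at most $(u_j-1)/\varepsilon+1$ is therefore unserved, and its deadline forces order $j+1$ to have position at most $u_j$. The expected cost of the phase is thus at least

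$$\int_0^zh+h(z)\,u_1+\sum_{j=1}^{J-1}h(u_j)\,(1+u_{j+1}-u_j). \tag{4.4}$$

By (4.2) and Lemma 4.1,

$$h(z)\,u_1+H(u_1-1)\ge H(z)+(1+z)h(z)=H(z)+1,$$

$$h(u_j)(1+u_{j+1}-u_j)+H(u_{j+1}-1)\ge H(u_j)+2h(u_j)\ge H(u_j-1).$$

Adding these inequalities shows that (4.4) is at least $2-H(u_J-1)$. Since $u_J-1\ge N\varepsilon=n$, the expected cost over all phases is at least $m(2-H(n))$.

The input distribution has finite support, so averaging gives the same bound for every randomized algorithm. Compare it with (4.3) and let $m\to\infty$. The competitive ratio is at least $(2-H(n))/(1+1/n)$, whatever the additive constant. This tends to 2 as $n\to\infty$. ∎
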